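# Sharp Guided Non-parametric Regression with an Unspecified Tame Guide

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The guided regression estimator of Glad (1998) has the variance of a local polynomial estimator and a bias governed by the roughness of a correction factor. Its guide must be smooth, bounded away from zero and taken from a family named in advance. We construct one estimator whose mean integrated squared error obeys a bound of the same form for all tame guides at once, without being told their family. Tame guides include those given by finite formulae in exponentials, logarithms, powers and case distinctions. They may have isolated zeros, jumps and poles, and the bound is uniform in their parameters. It holds on every interval, for each order and all bandwidths $h\ge n^{-1+\delta}$, up to a factor $1+O(1/\log n)$ and a remainder $O(n^{-1+\delta})$. For the same bias term, its variance term is strictly smaller than that of any guided local polynomial estimator of odd degree. Under normal errors its constant is minimax, even for a known guide. We assume one predictor, a Hölder continuous design density, a bounded conditional second moment, and positive lower bounds for density and variance. The results concern integrated risk, not risk at a single point.

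*Key words:* aggregation, bias reduction, correction factor, o-minimal structure, oracle inequality, Pinsker constant

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with real predictors of density $f$, conditional mean $m(x)$ and conditional variance $\sigma^2(x)$. Glad (1998), following Hjort & Glad (1995), fits a parametric guide and multiplies it by a local polynomial estimate, of degree $p$, of the correction factor. Her theorem 2 gives the leading conditional bias and variance. For odd $p$ and $k=p+1$, integration against $f$ over an interval $I$ gives the approximate mean integrated squared error (mise)

$$
b_p^2h^{2k}\int_I\big[m_0\,(m/m_0)^{(k)}\big]^2f+\frac{\int K_{(p)}^2}{nh}\int_I\sigma^2 .\tag{1}
$$

Here $K_{(p)}$ is the equivalent kernel, $b_p=|\int t^kK_{(p)}(t)\,dt|/k!$, and $m_0$ is the least false member of the chosen family. The theorem needs $m$ and $m_0$ to be smooth, $m_0$ to stay away from zero, and the parameter estimator to be asymptotically linear.

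We show that a sharper form of (1) can be had for a very large supply of guides simultaneously. Under condition 1 below, a single estimator $\hat m$ satisfies

$$
E\int_I(\hat m-m)^2f\le\Big(1+\frac C{\log n}\Big)\Big\{h^{2k}\int_I\big[g\,(m/g)^{(k)}\big]^2f+\frac{c_k}{nh}\int_I\sigma^2\Big\}+Cn^{-1+\delta},\tag{2}
$$

where

$$
c_k=\frac1\pi\int_0^1(1-z^k)^2dz=\frac{2k^2}{\pi(k+1)(2k+1)} .
$$

This holds for each $k\ge1$ and $\delta\in(0,\frac12)$, all intervals $I\subset[0,1]$, all $h\ge n^{-1+\delta}$ and all tame guides $g$. The constant $C$ depends on $g$ only through bounds on certain numbers of sign changes. Compared with (1), the gains are these.

* The family need not be named, and its best member on each interval replaces the least false one.
* The guide may have zeros, jumps or poles and may be arbitrarily steep. Its parameter need be neither bounded nor identifiable.
* The bound is unconditional and uniform in $m$.
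* The constant is strictly smaller, and it is minimax under normal errors.

The full result, theorem 2, also covers additive guides and roughness measured by more general differential operators. It further admits a family of merely Hölder continuous guides, provided that this family is named and stays away from zero.

Glad's expansions were extended to wider classes of corrections by Martins-Filho *et al.* (2008) and Fan *et al.* (2009). Lee *et al.* (2020) choose the coefficient of an additive guide so as to minimize the leading integrated squared bias, and Hengartner *et al.* (2009) remove the leading bias with an oversmoothed pilot. These are expansions at a fixed smooth $m$. Li & Zhang (2026) and Zhou (2026) obtain minimax rates when a single black-box guide is supplied.

The optimal constant in (2) is that of Pinsker (1980). It was attained adaptively in heteroscedastic regression by Efromovich & Pinsker (1996), and for functions with finitely many unknown jumps in white noise by Oudshoorn (1998). Goldenshluger & Nemirovski (1997) treat an unknown differential operator with constant coefficients, up to logarithmic factors. They allow complex characteristic roots, which we do not. Rates on shrinking intervals are found in Cai & Low (2005), and simultaneous bounds on subregions, with logarithmic losses, in Chatterjee & Goswami (2022). To our knowledge, the exact constant has not previously been obtained uniformly over unknown multiplicative guides. The main new step is lemma 3, which converts roughness relative to a guide into ordinary roughness with constant exactly one.

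Section 2 treats a fixed guide, and section 3 removes all knowledge of it. Section 4 compares the result with (1) and gives examples. Section 5 contains the lower bound.

We do not address computation. The estimator combines $\exp\{O(\log^2n)\}$ candidates and the constants are large, so it shows what is attainable rather than providing a practical method.

## 2. Local estimators for a fixed guide

The statistician may name a family $\{m_\beta:\beta\in\mathcal B\}$, which we call the *stated* family. It contains the constant function 1, and may consist of that function alone. Assumptions are needed only on the range of interest, taken to be $[0,1]$.

**Condition 1**

There are $A\ge1$ and $\alpha\in(0,1]$ such that the following hold on $[0,1]$.

(a) $A^{-1}\le f\le A$ and $|f(x)-f(x')|\le A|x-x'|^\alpha$.

(b) $m^2+\sigma^2\le A^2$ and $\sigma^2\ge A^{-1}$.

(c) $\mathcal B\subset[-A,A]^q$, $A^{-1}\le|m_\beta|\le A$, and $|m_\beta(x)-m_{\beta'}(x')|\le A(|x-x'|+|\beta-\beta'|)^\alpha$.

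An *unstated* guide of order $k$ consists of a function $\phi$ and an operator

$$
L=(D-\lambda_k)\cdots(D-\lambda_1),\qquad D=d/dx,
$$

with real functions $\lambda_i$. The multiplicative case is $\lambda_1=\dots=\lambda_k=g'/g$, for which $Ly=g\,(y/g)^{(k)}$. Measuring roughness by a model-based operator is familiar from Heckman & Ramsay (2000). We say that a function has *one sign* if it is non-negative throughout or non-positive throughout.

**Condition 2**

Let $Z=(Z_0,Z_1,\dots)$ be a sequence of positive integers. Apart from finitely many points, $I$ is the union of at most $Z_0$ disjoint open intervals, called pieces, on each of which the following hold.

(a) Every $\lambda_i$ is continuous, monotone and of one sign.

(b) For every $j\ge1$ and every solution of $Ly=0$, the piece can be cut into at most $Z_j$ open intervals on each of which $\phi+y$ is $\mathscr C^j$ with $j$th derivative of one sign.

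We then call $(\phi,L)$ *tame* on $I$. Put $y^{[0]}=y$ and $y^{[i]}=(D-\lambda_i)y^{[i-1]}$. The domain of $L$ consists of those $y$ for which $y^{[0]},\dots,y^{[k-1]}$ are locally absolutely continuous on each piece. No matching between pieces is required. Define

$$
R_I=\int_I\big[m_\beta\,L(m/m_\beta-\phi)\big]^2f,\qquad S_I=\int_I\sigma^2,
$$

with $R_I=\infty$ if $m/m_\beta-\phi$ is outside the domain. For $\phi=0$ and $L=D^k$ this is Glad's roughness functional for the guide $m_\beta$. For $m_\beta=1$, $\phi=0$ and $\lambda_i=g'/g$ it is the one in (2).

Call a function *definable* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries & Miller, 1994). This includes every function built in finitely many steps from arithmetic operations, $\exp$, $\log$, real powers, case distinctions by inequalities, and analytic functions restricted to compact boxes.

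**Proposition 1**

*Let $\phi,g_1,\dots,g_k$ be definable functions of $(x,\theta)\in[0,1]\times\Theta$, where $\Theta\subset\mathbb R^d$. Let $W_i$ be the Wronskian in $x$ of $g_1,\dots,g_i$, with $W_0=1$, and put $\lambda_i=(\log|W_i/W_{i-1}|)'$. There is one sequence $Z$ such that condition 2 holds for every $\theta$ and every interval $I$ in which $W_1,\dots,W_k$ have only finitely many zeros.*

*Proof.* We use the $\mathscr C^j$ cell decomposition theorem (van den Dries, 1998, ch. 3 and 7) in the following form. The $x$-derivatives of a definable $\psi(x,\theta)$ are definable where they exist. For each $j$, the domain of $\psi(\cdot,\theta)$ is, apart from finitely many points, a union of open intervals on which $\psi$ is $\mathscr C^j$ and $\psi^{(j)}$ is positive, negative or identically zero. The number of intervals is bounded independently of $\theta$.

Apply this to the $g_i$ with $j=k+2$, to the $W_i$ with $j=0$, and to the $\lambda_i$ with $j=0,1$. This gives the pieces and (a). By induction, $(D-\lambda_i)\cdots(D-\lambda_1)$ is the monic operator of order $i$ annihilating $g_1,\dots,g_i$, because its predecessor sends $g_i$ to $W_i/W_{i-1}$. Hence the solutions of $Ly=0$ on a piece are the functions $\sum t_ig_i$. Applying the theorem to $\phi+\sum t_ig_i$, with the $t_i$ as further parameters, gives (b). ∎

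For $g_i=x^{i-1}g$, the Wronskian $W_i$ is a non-zero multiple of $g^i$, so $\lambda_i=g'/g$. Thus the members with finitely many zeros of any definable family of multiplicative guides are tame with a common $Z$.

We now define the local estimators. Let $n\ge8$, $\ell=\log n$, $n_2=\lceil n/\ell\rceil$ and $n_1=n-n_2$. On an interval $J$ we use the periodic Pinsker kernel

$$
K_J(t)=\frac2{|J|}\sum_{j\ge1}\Big\{1-\Big(\frac{2\pi jh}{|J|}\Big)^k\Big\}_+\cos\frac{2\pi jt}{|J|}.
$$

Parseval's identity and comparison of a decreasing sum with an integral give

$$
\int_JK_J(x-t)^2dx\le c_k/h .\tag{3}
$$

For a polynomial $s$, a number $c>0$ and $x\in J$, let

$$
a(x)=m_\beta(x)\Big[s(x)+\frac1{n_1c}\sum_{i\le n_1,\;X_i\in J}K_J(x-X_i)\Big\{\frac{Y_i}{m_\beta(X_i)}-s(X_i)\Big\}\Big],\tag{4}
$$

truncated to $[-\ell,\ell]$. The number $c$ is a guess at the local design density. The polynomial removes boundary effects, as in Eubank & Speckman (1990).

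Let $\mathcal A$ be the list of estimators (4) obtained from all of the following choices:

* $J$ is a *grid interval*, that is, a closed interval with distinct endpoints in $\{0,1/n,\dots,1\}$;
* $1\le k\le\ell$, and $h$ and $c$ are multiples of $n^{-2}$ in $(0,n]$;
* $s$ has degree at most $\ell$, and its coefficients in the Legendre polynomials of $J$, scaled to have maximum modulus one, are multiples of $n^{-2}$ in $[-n^3,n^3]$;
* $\beta$ lies in a fixed maximal $n^{-\ell}$-separated subset of $\mathcal B$.

Fix $k\ge1$ and $\delta\in(0,\frac12)$. In sections 2 and 3, $C$ denotes constants depending only on $A,\alpha,q,k,\delta$ and $Z$. Counting gives $\log|\mathcal A|\le C\ell^2$. Write $\mathrm{ise}_I(a)=\int_I(a-m)^2f$ and $\mathrm{mise}_I(a)=E\,\mathrm{ise}_I(a)$. If $|a|\le\ell$ and $\ell\ge A$, then $\mathrm{ise}_I(a)\le4\ell^2$.

**Theorem 1**

*Assume conditions 1 and 2 for an interval $I\subset[0,1]$. Let $\beta\in\mathcal B$, $n\ge C$ and $n^{-1+\delta}\le h\le n^{-\delta}$, and put $N=\ell^{-7}(|I|/h+n^\delta)$. There is a non-random selection of at most $N$ members $a_J$ of $\mathcal A$, whose intervals $J$ lie in $I$, have disjoint interiors and cover $I$ except for a set of length at most $CN/n$, such that*

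$$
\sum_J\mathrm{mise}_J(a_J)\le\Big(1+\frac C\ell\Big)\Big\{h^{2k}R_I+\frac{c_kS_I}{nh}\Big\}+\frac{CN}n .
$$

The proof uses three lemmas, in which $n$ and $h$ are as in the theorem. Put

$$
M=n^{\alpha\delta/(2k+2)},\qquad H=Mh,\qquad\Delta=(\ell M^{k+1}h)^{-1}.
$$

Each of the quantities

$$
H^\alpha M^k,\qquad M^{2k}/(nh),\qquad M^{2k+1}n^{-\delta},\qquad M^{k+1}h\tag{5}
$$

is at most a fixed negative power of $n$, and is therefore eventually smaller than any fixed negative power of $\ell$. In particular $H\le1\le\Delta$. On an interval of length at most $H$, the functions $f$ and $m_\beta^2$ vary by a factor of at most $1+C/\ell$. We write $\|\cdot\|$ for the unweighted $L_2$ norm on the interval at hand, and $\mathcal H^k$ for the $L_2$ Sobolev space of order $k$.

**Lemma 1**

*Let $J$ be a grid interval with $|J|\le H$. Suppose that $m/m_\beta=s_0+u+e$ on $J$, where $s_0$ is a polynomial of degree at most $\ell$ and $u\in\mathcal H^k(J)$. Then some $a\in\mathcal A$ with interval $J$ satisfies*

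$$
\mathrm{mise}_J(a)\le\Big(1+\frac C\ell\Big)\Big\{h^{2k}\int_J(m_\beta u^{(k)})^2f+\frac{c_kS_J}{nh}\Big\}+C\ell\|e\|^2+\frac Cn .
$$

*Proof.* Put $b=h^k\|u^{(k)}\|$. We may assume $b<n$ and $\|e\|<n$, since otherwise the right hand side exceeds $4\ell^2$.

Move a polynomial of degree at most $k$ from $u$ to $s_0$ so that $u,u',\dots,u^{(k)}$ all integrate to zero over $J$. This does not increase $\|u^{(k)}\|$, and it makes each of $u,\dots,u^{(k-1)}$ take equal values at the two ends. Round $h$ down to a multiple $h'$ of $n^{-2}$. Let $\Pi$ be the operator on $L_2(J)$ with kernel $K_J(x-t)$ and bandwidth $h'$. Its Fourier multipliers lie in $[0,1]$, and Parseval's identity gives

$$
\|u\|\le M^kb,\qquad\|\Pi u-u\|\le b .
$$

Thus $\|s_0\|\le A^2+M^kn+n\le n^2$, and the Legendre coefficients of $s_0$ are at most $\{(2\ell+1)n\}^{1/2}n^2\le n^3$ in modulus. Rounding them gives an admissible $s$ with $|s-s_0|\le1/n$. The nearest admissible $\beta'$ has $|m_{\beta'}-m_\beta|\le An^{-\alpha\ell}$. Hence

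$$
d:=m/m_{\beta'}-s=u+e',\qquad\|e'\|\le\|e\|+2/n .
$$

By (5) we can choose an admissible $c$ with $|f/c-1|\le CH^\alpha\le(\ell M^k)^{-1}$ on $J$.

Let $\hat d$ be the normalized sum in (4) for these choices. Before truncation, which can only reduce the error, $a-m=m_{\beta'}(\hat d-d)$. Since $E\hat d=\Pi(df/c)$,

$$
\|E\hat d-d\|\le\|\Pi u-u\|+\|\Pi e'-e'\|+\frac{\|d\|}{\ell M^k}\le(1+\ell^{-1})b+2\|e'\| .
$$

By (3),

$$
\int_J\operatorname{var}\hat d(x)\,dx\le\frac{c_k}{n_1h'c^2}\int_J\Big(\frac{\sigma^2}{m_{\beta'}^2}+d^2\Big)f .
$$

The part involving $d^2$ is at most $C(M^{2k}b^2+\|e'\|^2)/(nh)\le Cb^2/\ell+C\|e'\|^2$. Square the bias bound, using $(x+y)^2\le(1+\ell^{-1})x^2+(1+\ell)y^2$, add the variance, and multiply by $\sup_Jm_{\beta'}^2f$. The lemma follows because $nh/(n_1h')\le1+C/\ell$ and because $f$ and $m_{\beta'}^2$ are constant on $J$ up to such a factor. ∎

The next lemma uses a derivative estimate of the kind underlying Yomdin (1987). For other statistical uses of piecewise smoothness of definable functions, see Bareilles *et al.* (2023) and Kinn & Petersen (2026).

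**Lemma 2**

*Let $j\ge1$. Let $\psi$ be $\mathscr C^{j+1}$ on an open interval of length at most one, with $|\psi|\le n^{k+1}$ and $\psi^{(j+1)}$ of one sign. Apart from a set of length at most $2/n$, the interval can be cut into at most $C\ell n^{(k+2)/j}$ intervals, on each of which $\psi$ is within $1/n$ of a polynomial of degree less than $j$.*

*Proof.* Let $\rho(x)$ be the distance from $x$ to the nearer end, and let $0<t<\rho(x)/j$. The forward and backward $j$th differences of $\psi$ at $x$ with step $t$ have modulus at most $2^jn^{k+1}$. They equal $t^j\psi^{(j)}(\xi_\pm)$ for some $\xi_-\le x\le\xi_+$. Since $\psi^{(j)}$ is monotone,

$$
|\psi^{(j)}(x)|\le n^{k+1}\{2j/\rho(x)\}^j .
$$

Put $\gamma=n^{-(k+2)/j}/6$. Discard the points with $\rho(x)<1/n$, and cut at the midpoint and wherever $\rho(x)=(1+\gamma)^i/n$ for an integer $i\ge0$. This gives at most $C\ell/\gamma$ intervals, each of length at most $\gamma$ times its distance from the ends. On each of them the Taylor remainder is at most $n^{k+1}(2j\gamma)^j/j!\le n^{k+1}(6\gamma)^j=1/n$. ∎

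**Lemma 3**

*Let $B$ be a compact interval of length at most $H$ inside a piece. Suppose that on $B$ either*

*(i) $|\lambda_i|\ge\ell M^{k-1}/h$ for some $i$, or*

*(ii) for every $i$ there is an integer $\nu_i\ge1$ with $(\nu_i-1)\Delta\le|\lambda_i|\le\nu_i\Delta$.*

*Let $y$ be in the domain of $L$, with $v=Ly\in L_2(B)$. Then $y=y_0+\chi+u+e$ on $B$, where $Ly_0=0$, $\prod_{i=1}^k(D-\mu_i)\chi=0$ for some real constants $\mu_i$, $u\in\mathcal H^k(B)$, and*

$$
\|u^{(k)}\|\le\|v\|,\qquad\|e\|\le kh^k\|v\|/\ell,\qquad\sup|y-y_0|\le\|v\|,\qquad\sup|\chi|\le2\|v\| .
$$

*Proof.* Let $x_i$ be the left end of $B$ if $\lambda_i\le0$, and the right end otherwise. The operator

$$
V_iw(x)=\int_{x_i}^x\exp\Big(\int_t^x\lambda_i\Big)w(t)\,dt
$$

is a right inverse of $D-\lambda_i$. By the choice of $x_i$, its kernel is one-sided and bounded in modulus by $\exp(-|x-t|\min_B|\lambda_i|)$. Young's inequality gives

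$$
\|V_i\|\le\min\{H,\;1/\min_B|\lambda_i|\},
$$

and the Cauchy–Schwarz inequality gives $\sup|V_iw|\le\|w\|$. Put $U=V_1\cdots V_kv$ and $y_0=y-U$. Then $Ly_0=0$ and $\sup|U|\le\|v\|$.

In case (i), $\|U\|\le H^{k-1}h(\ell M^{k-1})^{-1}\|v\|=h^k\|v\|/\ell$. Take $e=U$ and $u=\chi=0$.

In case (ii), let $\mu_i=-\nu_i\Delta$ if $\lambda_i\le0$, and $\mu_i=\nu_i\Delta$ otherwise. Define $V_i^0$ and $U^0$ as before with $\mu_i$ in place of $\lambda_i$. The kernels of $V_i$ and $V_i^0$ differ by at most $\Delta H$, so $\|V_i-V_i^0\|\le\Delta H^2$. Replacing one factor at a time shows that $e=U-U^0$ satisfies

$$
\|e\|\le k\Delta H^{k+1}\|v\|=kh^k\|v\|/\ell .
$$

Extend $v$ by zero to the real line. Let $u=G_1*\cdots*G_k*v$, where $G_i$ is the integrable one-sided exponential that is a fundamental solution of $D-\mu_i$. Since $|\mu_i|\ge1$, the $L_1$ and $L_2$ norms of $G_i$ are at most one, and so $\sup|u|\le\|v\|$. The Fourier transform of $u^{(k)}$ is that of $v$ times a factor of modulus

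$$
\prod_{i=1}^k\frac{|\xi|}{(\xi^2+\mu_i^2)^{1/2}}\le1 .
$$

Therefore $\|u^{(k)}\|\le\|v\|$. Finally, $\prod_i(D-\mu_i)$ sends both $U^0$ and $u$ to $v$ on $B$. Thus it annihilates $\chi=U^0-u$, and $\sup|\chi|\le2\|v\|$. ∎

*Proof of theorem 1.* If $h^{2k}R_I>4\ell^2$, any candidate on the largest grid interval in $I$ will do, or no candidate if there is no such interval. Assume therefore that $h^{2k}R_I\le4\ell^2$. Put $y=m/m_\beta-\phi$ and $v=Ly$. Then $\int_Iv^2\le A^3R_I\le C\ell^2n^{2k}$.

On each piece every $|\lambda_i|$ is continuous and monotone. For each $i$, and each level $\nu\Delta$ with integer $1\le\nu\le\lceil\ell^2M^{2k}\rceil$ that $|\lambda_i|$ attains, cut the piece at one point where that level is attained. Since $\ell^2M^{2k}\Delta=\ell M^{k-1}/h$, every resulting interval satisfies (i) or (ii) of lemma 3. Cut further into intervals of length at most $H$. This gives at most

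$$
|I|/H+C\ell^2M^{2k}
$$

intervals. Remove a length $1/n$ from both ends of each, dropping those that are too short, to obtain compact blocks $B$.

On a block, lemma 3 gives

$$
m/m_\beta=\psi+\chi+u+e,\qquad\psi=\phi+y_0 .
$$

Here $|\psi|\le A^2+\|v\|$ and $|\chi|\le2\|v\|$, and both bounds are at most $n^{k+1}$. The function $y_0$ extends to a solution on the whole piece, so condition 2(b) applies to $\psi$. Every derivative of $\chi$ solves the same equation as $\chi$. By Rolle's theorem it has at most $k-1$ zeros or vanishes identically.

Fix $j$, depending only on $k,\alpha$ and $\delta$, with $n^{(k+2)/j}\le M^{1/2}$. Apply lemma 2 to $\psi$ on at most $Z_{j+1}$ intervals and to $\chi$ on at most $k$ intervals, and superimpose the two subdivisions. Apart from a length $C/n$, the block is cut into at most $C\ell M^{1/2}\le M/\ell^7$ intervals. On each of them, $\psi+\chi$ is within $2/n$ of a polynomial of degree less than $j\le\ell$. Over all blocks, the number of these intervals is at most

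$$
\frac M{\ell^7}\Big(\frac{|I|}H+C\ell^2M^{2k}\Big)\le N,
$$

by (5). Shrink each to a grid interval $J$, or drop it, losing a length of at most $2/n$. The total length discarded is at most $CN/n$.

Apply lemma 1 on each $J$, adding the polynomial approximation error to $e$. For the intervals within one block, lemma 3 and the near constancy of $m_\beta^2f$ give

$$
\sum_{J\subset B}\int_J(m_\beta u^{(k)})^2f\le\Big(1+\frac C\ell\Big)\int_B(m_\beta v)^2f,\qquad
\ell\int_Be^2\le\frac C\ell\,h^{2k}\int_B(m_\beta v)^2f .
$$

The polynomial approximation errors contribute at most $C\ell/n^2$ in all. Summing over the blocks completes the proof. ∎

*Remark 1.* The estimators (4) never divide by the unstated guide. Its zeros therefore call for neither the clipping of ratios nor the shifting of responses proposed in remarks 1 and 2 of Glad (1998).

## 3. The estimator with an unspecified guide

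The selection in theorem 1 depends on $m$ and on the guide. We now let the last $n_2$ observations, relabelled $(X_t',Y_t')$, weight all the candidates. Let $J_a$ be the interval of $a$, let $\eta=\ell^{-3}$, and start from $w_0(a)=1/|\mathcal A|$. For $t=1,\dots,n_2$ define

$$
F_t(x)=\frac{\sum_{a:\,x\in J_a}w_{t-1}(a)\,a(x)}{\sum_{a:\,x\in J_a}w_{t-1}(a)},\qquad x\in[0,1].
$$

If $X_t'\in J_a$, put

$$
z_t(a)=\eta\big[\{Y_t'-F_t(X_t')\}^2-\{Y_t'-a(X_t')\}^2\big],
$$

and otherwise put $z_t(a)=0$. The weights are updated by

$$
w_t(a)=w_{t-1}(a)\{1+z_t(a)+z_t(a)^2\},
$$

and remain positive. The proposed estimator is

$$
\hat m(x)=\frac1{n_2}\sum_{t=1}^{n_2}F_t(x).\tag{6}
$$

It depends only on the data and the stated family.

Predictors that are active on part of the domain come from Freund *et al.* (1997), and were used for spatial adaptation by Chatterjee & Goswami (2022). The update modifies that of Cesa-Bianchi *et al.* (2007) by a quadratic term, in the spirit of Catoni (2012), so that two moments suffice. Aggregation of Pinsker kernels on a small held-out sample appears in Rigollet & Tsybakov (2007).

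**Theorem 2**

*Assume condition 1, and fix $k\ge1$, $\delta\in(0,\frac12)$ and a sequence $Z$. There is $C=C(A,\alpha,q,k,\delta,Z)$ such that the estimator (6) satisfies*

$$
\mathrm{mise}_I(\hat m)\le\Big(1+\frac C{\log n}\Big)\Big\{h^{2k}\int_I\big[m_\beta L(m/m_\beta-\phi)\big]^2f+\frac{c_k}{nh}\int_I\sigma^2\Big\}+Cn^{-1+\delta}\tag{7}
$$

*for all $n\ge8$, all intervals $I\subset[0,1]$, all $h\ge n^{-1+\delta}$, all $\beta\in\mathcal B$, and all guides $(\phi,L)$ of order $k$ that satisfy condition 2 on $I$ with this $Z$.*

*Proof.* The left hand side is at most $(\ell+A)^2$, so we may assume that $n$ is large. We first show that every $a\in\mathcal A$, with $J=J_a$, satisfies

$$
\mathrm{mise}_J(\hat m)\le(1+C/\ell)\,\mathrm{mise}_J(a)+C\ell^6/n .\tag{8}
$$

Condition on the first $n_1$ observations, so that the candidates are fixed functions. Put $\epsilon=16\ell^2\eta=16/\ell\le\frac12$. Let $E_t$ denote expectation given also $X_t'$ and the earlier held-out pairs. On $\{X_t'\in J_a\}$, with functions evaluated at $X_t'$,

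$$
z_t(a)=\eta(a-F_t)(2Y_t'-a-F_t)=\eta\{2(a-F_t)(Y_t'-F_t)-(a-F_t)^2\}.
$$

Since $E_t(2Y_t'-a-F_t)^2\le(2A+2\ell)^2\le16\ell^2$, the first form gives

$$
E_tz_t(a)^2\le\epsilon\eta(a-F_t)^2 .\tag{9}
$$

The second form and the definition of $F_t$ give

$$
\sum_aw_{t-1}(a)z_t(a)=-\eta\sum_{a:\,X_t'\in J_a}w_{t-1}(a)(a-F_t)^2 .
$$

Together these show that $E_t\sum_aw_t(a)\le\sum_aw_{t-1}(a)$. Hence $Ew_{n_2}(a)\le1$, and $E\log w_{n_2}(a)\le0$ by Jensen's inequality.

For all real $z$ we have $\log(1+z+z^2)\ge z-z^2/2$. For $z\ge0$ this follows from the same bound for $\log(1+z)$, and for $z\le0$ from $\exp z\le1+z+z^2$. Consequently

$$
\sum_t\big\{Ez_t(a)-\tfrac12Ez_t(a)^2\big\}\le\log|\mathcal A| .
$$

The function $F_t$ is independent of $(X_t',Y_t')$. Therefore $Ez_t(a)=\eta\{E\,\mathrm{ise}_J(F_t)-\mathrm{ise}_J(a)\}$, while (9) gives $\frac12Ez_t(a)^2\le\epsilon\eta\{E\,\mathrm{ise}_J(F_t)+\mathrm{ise}_J(a)\}$. It follows that

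$$
\frac{1-\epsilon}{n_2}\sum_tE\,\mathrm{ise}_J(F_t)\le(1+\epsilon)\,\mathrm{ise}_J(a)+\frac{\log|\mathcal A|}{\eta n_2}.
$$

The last term is at most $C\ell^6/n$. Convexity of $\mathrm{ise}_J$ and averaging over the first $n_1$ observations prove (8).

Now let $h\le n^{-\delta}$, and sum (8) over the candidates of theorem 1. The uncovered set contributes at most $C\ell^2N/n$, because $|\hat m|\le\ell$. Thus

$$
\mathrm{mise}_I(\hat m)\le\Big(1+\frac C\ell\Big)\Big\{h^{2k}R_I+\frac{c_kS_I}{nh}\Big\}+\frac{C\ell^6N}n .
$$

Since $|I|\le AS_I$,

$$
\frac{\ell^6N}n\le\frac{AS_I}{\ell nh}+n^{-1+\delta},
$$

which gives (7). If $h>n^{-\delta}$, use the bound just proved at bandwidth $n^{-\delta}$. Its bias term is no larger than $h^{2k}R_I$, and its variance term is at most $Cn^{-1+\delta}$. ∎

*Remark 2.* The remainder in (7) is negligible beside the variance term once $|I|\ge n^{2\delta}h$. The theorem thus controls the mean squared error averaged over windows only slightly wider than the bandwidth, and different windows may use different guides and bandwidths. Some averaging is necessary. A pointwise analogue would combine a nearly parametric risk at $m=0$ with the minimax rate over a Hölder ball, which the constrained risk inequality of Brown & Low (1996) excludes.

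## 4. Comparison of the criteria

For $0<R_I<\infty$, the expression in braces in (7) is smallest at $h^*=\{c_kS_I/(2knR_I)\}^{1/(2k+1)}$. This value is admissible if $h^*\ge n^{-1+\delta}$, and the minimum is

$$
P_kR_I^{1/(2k+1)}(S_I/n)^{2k/(2k+1)},\qquad P_k=(2k+1)^{1/(2k+1)}\Big\{\frac k{\pi(k+1)}\Big\}^{2k/(2k+1)} .\tag{10}
$$

### 4.1. A smooth guide

Take $m_\beta=m_0$, $\phi=0$ and $L=D^k$ in (7), and replace $h$ by $b_p^{1/k}h$. The bias term becomes exactly that of (1). The variance term becomes that of (1) multiplied by $c_k/(b_p^{1/k}\int K_{(p)}^2)$. This factor is always less than one.

**Proposition 2**

*Let $p$ be odd, let $k=p+1$, and let the kernel $K$ be a bounded symmetric density with finite moment of order $2p$. Then $b_p>0$ and $c_k<b_p^{1/k}\int K_{(p)}^2$.*

*Proof.* We have $K_{(p)}=KQ$, where $Q$ is the unique polynomial of degree at most $p$ such that $\int KQP=P(0)$ for all polynomials $P$ of degree at most $p$. Let $\pi_p$ be the monic orthogonal polynomial of degree $p$ for $K$. It is odd and has real zeros. The polynomial $\pi_p(t)/t$ is orthogonal to $t,\dots,t^p$, and so cannot also be orthogonal to 1. Hence $Q(t)=\kappa\pi_p(t)/t$ with $\kappa\ne0$, and $k!\,b_p=|\kappa|\int K\pi_p^2>0$.

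For smooth $\psi$, let $P$ be its Hermite interpolant at the $k$ zeros of $t\pi_p(t)$, counted with multiplicity. Then $P(0)=\psi(0)$ and $|\psi(t)-P(t)|\le|t\pi_p(t)|\sup|\psi^{(k)}|/k!$. Therefore

$$
\Big|\int K_{(p)}\psi-\psi(0)\Big|=\Big|\int K_{(p)}(\psi-P)\Big|\le b_p\sup|\psi^{(k)}| .
$$

Taking $\psi(t)=\cos\xi t$ shows that the Fourier transform of $K_{(p)}$ is at least $1-b_p|\xi|^k$. By Plancherel's identity,

$$
\int K_{(p)}^2\ge\frac1{2\pi}\int(1-b_p|\xi|^k)_+^2\,d\xi=c_kb_p^{-1/k}.
$$

Equality would force the transform to be $(1-b_p|\xi|^k)_+$. This is impossible, since the transform is differentiable. ∎

For $p=1$ the factor is about $0.89$ for the Epanechnikov kernel and $0.85$ for the Gaussian kernel. This gain comes before any improvement of the guide.

The freedom to choose the guide gives more at a fixed smooth $m$. Suppose that $m^{(k)}$ is continuous near $x$, and let intervals $I_n\ni x$ shrink with $|I_n|\ge n^{2\delta-1/(2k+1)}$. Take $m_\beta=1$, $L=D^k$, and for $\phi$ the Taylor polynomial of degree $k$ at $x$. Then $R_{I_n}=o(|I_n|)$. Using $h=tn^{-1/(2k+1)}$ in (7), with $t$ arbitrarily large, gives

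$$
\mathrm{mise}_{I_n}(\hat m)/|I_n|=o\big(n^{-2k/(2k+1)}\big).
$$

Take $k=p+1$ for odd $p$ and $k=p+2$ for even $p$. This is then of smaller order than the mean squared error in Glad's theorem whenever her leading bias is non-zero. Improvement at a fixed function is a known phenomenon (Brown *et al.*, 1997). The strength of theorem 2 is that it is also uniform.

### 4.2. A singular guide

Let the stated family be trivial, and consider

$$
m(x)=\theta_0+g_\theta(x)r(x),\qquad g_\theta(x)=|x-\theta_1|^{\theta_2}\exp(\theta_3x),\qquad\theta\in\mathbb R^4 .
$$

For $\theta_1\in(0,1)$ and $\theta_2=\frac12$, the guide violates both the smoothness and the positivity assumption of Glad's theorem. If $r$ is smooth and $r(\theta_1)\ne0$, then also $\int(m'')^2=\infty$.

Fix $R>0$ and $I=[0,1]$. Proposition 1, theorem 2 and (10) give

$$
\mathrm{mise}_I(\hat m)\le\{P_2+o(1)\}R^{1/5}(S_I/n)^{4/5},\qquad P_2\approx0.399 .
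$$

This is uniform over all $\theta\in\mathbb R^4$ and $r\in\mathcal H^2(I)$ for which $\int(g_\theta r'')^2f\le R$ and condition 1 holds with given constants. The same estimator has the same guarantee for change-point guides, logistic curves of any steepness and Gaussian peaks of any width. Sine guides of unbounded frequency are not covered uniformly.

### 4.3. A nowhere differentiable guide

Let $\omega$ be a known Hölder continuous, nowhere differentiable function, and state the family $m_\beta=\exp(\beta\omega)$, $|\beta|\le1$. If $m=m_\beta r$ with $\beta\ne0$ and $r$ smooth and positive, then $m$ is nowhere differentiable. Nevertheless (7) holds under condition 1, with $R_I=\int_I(m_\beta r^{(k)})^2f$.

## 5. Optimality of the constant

The constant in (10) cannot be reduced, even with full knowledge of the guide. The proof adapts Pinsker's lower bound in the van Trees form of Belitser & Levit (1995).

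**Theorem 3**

*Let the errors be normal, and let $f$ and $\sigma^2$ be continuous and positive on a compact interval $I$ of positive length. Let $\phi$ and $g$ be known bounded measurable functions, with $g$ continuous and non-zero on $I$ except at finitely many points. For $R>0$, let $\mathcal F$ consist of the functions equal to $\phi$ outside $I$ and to $\phi+gr$ on $I$, where $r\in\mathcal H^k(I)$, $|r|\le1$ and $\int_I(gr^{(k)})^2f\le R$. Then, with the infimum taken over all estimators,*

$$
\liminf_{n\to\infty}\;n^{2k/(2k+1)}\inf_{\tilde m}\sup_{m\in\mathcal F}\mathrm{mise}_I(\tilde m)\ge P_kR^{1/(2k+1)}S_I^{2k/(2k+1)} .
$$

*Proof.* Let $I'\subset I$ be a finite union of non-degenerate closed intervals on which $g$ is continuous and non-zero, and put $S'=\int_{I'}\sigma^2$. Fix $\epsilon\in(0,1)$ and define $h$ by

$$
\frac{c_kS'}{2knh^{2k+1}}=(1-\epsilon)R .
$$

For a large fixed $\Lambda$, fill $I'$, up to a length $O(h)$, with disjoint intervals $J$ of length $\Lambda h$. Choose points $x_J\in J$. Then $\sum_J\sigma^2(x_J)\sim S'/(\Lambda h)$.

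Let $\psi_1,\psi_2,\dots$ be orthonormal eigenfunctions of $(-1)^kD^{2k}$ on $(0,1)$, in increasing order of eigenvalue, with derivatives of orders $0,\dots,k-1$ vanishing at both ends. Their $k$th derivatives are orthogonal. These boundary conditions define a subspace of codimension $k$ in the periodic Sobolev space, where the $j$th eigenvalue is at most $(\pi j)^{2k}$. The min–max principle therefore gives $\|\psi_j^{(k)}\|^2\le\{\pi(j+k)\}^{2k}$.

Let $\psi_{Jj}$ be $\psi_j$ transferred to $J$, normalized in $L_2$ and extended by zero. Put $z_j=\pi(j+k)/\Lambda$, and retain only those $j$ with $z_j<1$. Define a prior by

$$
r=\sum_{J,j}\frac{\theta_{Jj}\psi_{Jj}}{g(x_J)f(x_J)^{1/2}},\qquad\theta_{Jj}=\tau_{Jj}\xi_{Jj},\qquad\tau_{Jj}^2=\frac{\sigma^2(x_J)}n\,(z_j^{-k}-1).
$$

The $\xi_{Jj}$ are i.i.d. with a smooth, compactly supported density of mean zero, variance one and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do.

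Under this prior $\sup|r|=O\{(nh)^{-1/2}\}\to0$. By uniform continuity,

$$
\int_I(gr^{(k)})^2f\le\{1+o(1)\}\,h^{-2k}\sum_{J,j}\theta_{Jj}^2z_j^{2k}.
$$

The variable $h^{-2k}\sum\theta_{Jj}^2z_j^{2k}$ is a sum of $O(1/h)$ independent terms of size $O(h)$, so its variance is $O(h)$. Its mean is asymptotic to

$$
\frac{S'}{nh^{2k+1}}\cdot\frac1\Lambda\sum_j(z_j^k-z_j^{2k}).
$$

The second factor tends to $c_k/(2k)$ as $\Lambda\to\infty$. For large $\Lambda$ the limiting mean is thus less than $R$, and the prior probability of $\mathcal F$ tends to one.

Given $\tilde m$, let $\tilde\theta_{Jj}$ be $g(x_J)f(x_J)^{1/2}\int_J\psi_{Jj}(\tilde m-\phi)/g$, projected onto the smallest interval containing the support of $\theta_{Jj}$. Bessel's inequality gives

$$
\mathrm{ise}_I(\tilde m)\ge\{1-o(1)\}\sum_{J,j}(\tilde\theta_{Jj}-\theta_{Jj})^2 .
$$

This sum is always $O\{(nh)^{-1}\}$. The complement of $\mathcal F$ therefore contributes $o\{(nh)^{-1}\}$ to its Bayes expectation.

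The van Trees inequality (Gill & Levit, 1995) bounds the Bayes mean squared error of a scalar parameter from below by the reciprocal of the sum of the expected sample information and the prior information. Given the other coefficients, the sample information for $\theta_{Jj}$ is $\{1+o(1)\}n/\sigma^2(x_J)$, uniformly in $J$ and $j$. The prior information is at most $(1+\epsilon)/\tau_{Jj}^2$. Since $\{n/\sigma^2(x_J)+\tau_{Jj}^{-2}\}^{-1}=\sigma^2(x_J)(1-z_j^k)/n$, we obtain, uniformly in $\tilde m$,

$$
\sup_{m\in\mathcal F}\mathrm{mise}_I(\tilde m)\ge\frac{1-o(1)}{1+\epsilon}\cdot\frac{S'}{nh}\cdot\frac1\Lambda\sum_j(1-z_j^k).
$$

The last factor tends to $k/\{\pi(k+1)\}$ as $\Lambda\to\infty$. By the choice of $h$,

$$
\frac{S'}{nh}\cdot\frac k{\pi(k+1)}=P_k\{(1-\epsilon)R\}^{1/(2k+1)}(S'/n)^{2k/(2k+1)} .
$$

Let $n\to\infty$, then $\Lambda\to\infty$, then $\epsilon\to0$, and finally $S'\to S_I$. ∎

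If the guide in theorem 3 is tame, $I\subset[0,1]$ and condition 1 holds over $\mathcal F$, then theorem 2 and (10) give the matching upper bound. The single estimator (6) is therefore asymptotically minimax, with the exact constant, over every such class, although it uses none of $\phi$, $g$, $k$, $R$, $I$, $f$ and $\sigma^2$.
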